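# Sharp Rates for Maximum Binomial Likelihood in Instrumental Variable Models with Strong or Weak Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a randomized experiment with noncompliance, an instrumental variable identifies the outcome distributions of the compliers. Their plug-in estimates are not monotone, and the *maximum binomial likelihood* method of Lee, Bhattacharya, Qin and Small replaces them by proper distribution functions. However, the two estimates are only known to be close in mean square, for a fixed instrument, and after the tails are trimmed from the likelihood. In this paper, we find the exact order of their difference without trimming. Let $\mu$ be the sample size times the squared proportion of compliers. When the compliance classes have comparable densities, the difference is of order $1/\mu$ in every empirical $L_p$ norm and of order $(\log\mu)/\mu$ uniformly on the real line. No monotone estimate attains a smaller order, and first-order equivalence holds exactly when $\mu\to\infty$. For a fixed instrument and arbitrary tails, the uniform distance is within a constant factor of the smallest possible. We also show that the untrimmed binomial likelihood ratio test has the Anderson–Darling null limit whenever $\mu\to\infty$.

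## 1 Introduction

Instrumental variables (IV) are used to study a treatment that cannot be assigned at random when an encouragement to take it can be. If the encouragement acts only through the treatment and discourages nobody, the potential outcome distributions are identified for the compliers, who take the treatment exactly when encouraged (Angrist et al., 1996; Imbens and Rubin, 1997; Abadie, 2002). The natural *plug-in* estimates of these distributions are scaled differences of empirical distribution functions. They can decrease and can leave $[0,1]$, especially when compliers are rare, that is, when the IV is weak.

Lee et al. (2016) addressed this with a composite likelihood, of a kind used for mixtures by Qin et al. (2014). The outcome is dichotomized at each order statistic, or *knot*, and the product of the resulting likelihoods is maximized over proper distribution functions. Their main theorem says that this *maximum binomial likelihood* (MBL) estimate differs from the plug-in estimate by $o_P(n^{-1/2})$ in root mean square. The theorem discards a fixed fraction of the knots in each tail, although the recommended procedure uses all of them. It does not give the uniform control needed for confidence bands. It also keeps the proportion of compliers fixed, although the method is most useful when that proportion is small. The later theory of Tian et al. (2025) for a related mixture likelihood is also trimmed and stated in mean square.

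Uniform first-order results are available for simpler corrections, such as rearrangement and isotonic projection of a given estimate (see Chernozhukov et al. (2010), Westling et al. (2020), and, in a different IV model, Van Dijcke and Wüthrich (2026)). These results do not cover the MBL estimate. It fits four monotone functions jointly with knot-specific class proportions, and the optimization is not convex. In particular, it has no min–max formula from which a uniform bound could be read off.

In this paper, we determine how far the untrimmed MBL estimate is from the plug-in estimate. The answer depends on $\mu=n\phi_{co}^2$, where $\phi_{co}$ is the proportion of compliers. This quantity plays the role of the concentration parameter of Staiger and Stock (1997). For classes with comparable densities, the distance is of order $1/\mu$ in $L_p$ and $(\log\mu)/\mu$ in supremum norm, and matching lower bounds hold for every monotone estimate. For a fixed instrument, the rate $o_P(n^{-1/2})$ thus improves to $n^{-1}$ in $L_p$ and $n^{-1}\log n$ uniformly. The plug-in estimate has sampling error of order $\mu^{-1/2}$, so equivalence persists for all instruments with $\sqrt n\,\phi_{co}\to\infty$. We also treat densities that are not comparable in the tails, such as normal densities with different means.

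Section 2 gives the model and reviews the binomial likelihood. Section 3 presents the sharp rates (Theorems 1 and 2) and the results for arbitrary tails (Theorems 3 and 4). Section 4 treats the likelihood ratio test (Theorem 5), and Section 5 lists open problems. All proofs are in the Supplementary Material, which follows the references.

## 2 Framework and Review

### 2.1 Assumptions and Identification

We observe independent copies $(Z_k,D_k,Y_k)$, $1\le k\le n$, of a binary instrument, a binary treatment and a real outcome. We adopt the conditions of Angrist et al. (1996): no interference, a randomized instrument, the exclusion restriction and no defiers. Let $\phi=(\phi_{co},\phi_{nt},\phi_{at})$ be the proportions of compliers, never-takers and always-takers. Let $F=(F_{c0},F_{nt},F_{c1},F_{at})$ be the outcome distribution functions of untreated compliers, never-takers, treated compliers and always-takers. The index $s$ runs over these four coordinates. We put $\phi_{c0}=\phi_{c1}=\phi_{co}$, and similarly for other vectors of proportions. The symbol $|\cdot|$ denotes the maximum norm.

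For $\theta\in[0,1]^4$ and a probability vector $\chi=(\chi_{co},\chi_{nt},\chi_{at})$, define
$$
p^-_{00}=\chi_{co}\theta_{c0}+\chi_{nt}\theta_{nt},\quad p^-_{01}=\chi_{at}\theta_{at},\quad p^-_{10}=\chi_{nt}\theta_{nt},\quad p^-_{11}=\chi_{co}\theta_{c1}+\chi_{at}\theta_{at}.\tag{1}
$$
Define $p^+_{zd}$ in the same way with $1-\theta$ in place of $\theta$. For each $z$, $p_z(\theta,\chi)=(p^\pm_{z0},p^\pm_{z1})$ is a probability vector on four cells. The IV model says that $p^-_{zd}(F(t),\phi)=\mathbb P(D=d,Y\le t\mid Z=z)$, and likewise for $p^+_{zd}$ with $Y>t$. The parameters are recovered from
$$
\begin{gathered}
\chi_{nt}\theta_{nt}=p^-_{10},\quad \chi_{at}\theta_{at}=p^-_{01},\quad \chi_{co}\theta_{c0}=p^-_{00}-p^-_{10},\quad \chi_{co}\theta_{c1}=p^-_{11}-p^-_{01},\\
\chi_{nt}=p^-_{10}+p^+_{10},\qquad \chi_{at}=p^-_{01}+p^+_{01}.
\end{gathered}\tag{2}
$$

Let $\bar p(t)$ be the empirical cell probabilities given $Z$. Applying (2) to $\bar p(t)$ gives the plug-in estimates $(\breve F(t),\breve\phi)$. Distances to $\breve F$ are taken to be infinite when it is undefined.

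Write $\pi_z=\mathbb P(Z=z)$, and let $w_z$ be the corresponding sample proportion. Let $H$ and $\bar H$ be the true and empirical distribution functions of $Y$.

**Assumption 1.** The functions $F_s$ are continuous, $\phi_{co}>0$, and $\pi_0,\pi_1,\phi_{nt},\phi_{at}\ge c_0>0$.

Then $H$ is a mixture of the $F_s$ with positive weights, so the densities $f_s=dF_s/dH$ exist. The next assumption is indexed by $\kappa\in[0,1/2)$.

**Assumption 2($\kappa$).** There is $c_1>0$ such that $c_1\le f_s\le1/c_1$ for all $s$, $H$-almost everywhere on $\{\kappa/2\le H\le1-\kappa/2\}$.

Assumption 2(0) says that the four densities are within constant factors of one another. If the $F_s$ have positive continuous densities on a common open interval, then Assumption 2($\kappa$) holds for every $\kappa>0$.

Unless stated otherwise, the law of the data may depend on $n$, and $c,C$ denote positive constants depending only on $c_0,c_1,\kappa$. In particular, they do not depend on $\phi_{co}$. Throughout, $\mu=n\phi_{co}^2$.

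### 2.2 The Binomial Likelihood: Review of Existing Results

Let $t_1<\dots<t_n$ be the ordered outcomes, and let $K$ denote Kullback–Leibler divergence. The *deviance* at knot $t_i$ is
$$
R_i(\theta,\chi)=\sum_{z}w_z\,K\big(\bar p_z(t_i)\,\|\,p_z(\theta,\chi)\big).
$$
Maximizing the binomial likelihood of Lee et al. (2016) is the same as minimizing the sum of these deviances. The knots are indexed either by $I_0=\{1,\dots,n\}$ (*untrimmed*) or by $I_\kappa=\{\lceil n\kappa\rceil,\dots,\lceil n(1-\kappa)\rceil\}$ with $\kappa>0$ (*trimmed*).

**Definition 1.** An MBL estimate $(\hat F,\hat\phi)$ with knot set $I$ is any global minimizer of $\sum_{i\in I}R_i(\theta(t_i),\chi(t_i))$. Here each $\theta_s$ is nondecreasing with values in $[0,1]$, and each $\chi(t_i)$ is a probability vector. We extend $\hat F$ as a right-continuous step function that vanishes to the left of the first knot.

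To compare the two estimates in mean square, put
$$
M_n(I)=\sum_{i\in I}\Big[\sum_s\phi_s^2\{\hat F_s(t_i)-\breve F_s(t_i)\}^2+|\hat\phi(t_i)-\breve\phi|^2\Big].
$$
Up to constants, this is the average squared difference over the knots, with each coordinate measured in units of its sampling error. Theorem 1 of Lee et al. (2016) states that $M_n(I_\kappa)=o_P(1)$ for the trimmed estimate under a fixed law. Their supplement gives the rate $o_P(n^{-1/4})$.

**Remark 1.** Lee et al. (2016) state their regularity condition for the laws of $Y$ given $(Z,D)$, but their proof also uses a lower bound on the slopes of the complier distributions. Some such condition is necessary. Let $F_{nt},F_{at},F_{c1}$ be standard normal, and let $F_{c0}$ be standard normal conditioned to avoid $[-1,1]$. Their stated condition then holds. On $[-1,1]$, the function $\sqrt n(\hat F_{c0}-1/2)$ is monotone. In contrast, $\sqrt n(\breve F_{c0}-1/2)$ converges there to a continuous Gaussian process with strictly increasing quadratic variation, which is monotone on no interval. Hence $M_n(I_\kappa)$ does not tend to zero. Once the missing slope condition is added, their assumptions imply Assumption 2($\kappa$) for all $\kappa>0$.

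## 3 Asymptotic Properties of the MBL Estimates

### 3.1 Sharp Rates on the Whole Line

Our main result is a finite-sample bound that is uniform over the strength of the instrument.

**Theorem 1.** *Suppose Assumptions 1 and 2(0) hold, and let $(\hat F,\hat\phi)$ be an untrimmed MBL estimate. If $\mu\ge C$ and $1\le x\le c\mu$, then*
$$
\sup_{t\in\mathbb R}\mathbb P\Big(|\hat F(t)-\breve F(t)|>\frac{Cx}{\mu}\Big)\le Ce^{-cx},\tag{3}
$$
$$
\mathbb P\Big(\sup_{t\in\mathbb R}|\hat F(t)-\breve F(t)|>\frac{C(x+\log\mu)}{\mu}\Big)\le Ce^{-cx}.\tag{4}
$$
*Moreover, if $\mu\to\infty$, then for $1\le p<\infty$ and $Q\in\{H,\bar H\}$,*
$$
\|\hat F-\breve F\|_{L_p(Q)}=O_P(1/\mu),\qquad M_n(I_0)=O_P\big((\log\mu)/\mu\big).\tag{5}
$$

*Proof.* This is proved in Section B of the Supplementary Material. ∎

The rates have a simple interpretation. As a function of rank, $\breve F_{c0}$ is close to a random walk with steps of order $1/(n\phi_{co})$ and drift of order $1/n$. The drift takes over after about $\phi_{co}^{-2}$ steps, during which the walk moves by about $1/\mu$. There are about $\mu$ such stretches, and the worst of them contributes the logarithm. The next theorem shows that every monotone estimate pays these costs.

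**Theorem 2.** *Suppose Assumptions 1 and 2($\kappa$) hold for some $\kappa\in(0,1/2)$. Let $s\in\{c0,c1\}$ and $\max(\mu,C)\le m\le n$. With probability at least $1-C/m$, every nondecreasing function $G$ satisfies*
$$
\#\{i\in I_\kappa:|G(t_i)-\breve F_s(t_i)|\ge c/m\}\ge cn,\qquad \max_{i\in I_\kappa}|G(t_i)-\breve F_s(t_i)|\ge \frac{c\log m}{m}.
$$

*Proof.* This is proved in Section C. ∎

Taking $m=\mu$, or taking $m$ to be a large constant, gives the following.

**Corollary 1.** *Suppose Assumptions 1 and 2(0) hold, let $s\in\{c0,c1\}$, and let $\hat F$ be untrimmed. If $\mu\to\infty$, then $\hat F_s-\breve F_s$ has exact order in probability $1/\mu$ in $L_p(\bar H)$ and $(\log\mu)/\mu$ in supremum norm. In particular, $\sqrt\mu\,\sup_t|\hat F_s(t)-\breve F_s(t)|=o_P(1)$. If instead $\mu$ stays bounded as $n\to\infty$, then $\|\hat F_s-\breve F_s\|_{L_1(\bar H)}$ is bounded away from zero in probability.*

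### 3.2 Arbitrary Tails

In the central range the same rates hold without any condition on the tails, whether or not the likelihood is trimmed.

**Theorem 3.** *Suppose Assumptions 1 and 2($\kappa$) hold for some $\kappa\in(0,1/2)$, and that $\mu\to\infty$. For either knot set $I_0$ or $I_\kappa$,*
$$M_n(I_\kappa)=O_P(1/\mu).$$
*For each $\kappa'\in(\kappa,1/2)$, with probability tending to one,*
$$\max_{i\in I_{\kappa'}}|\hat F(t_i)-\breve F(t_i)|\le C(\log\mu)/\mu.$$

*Proof.* This is proved in Section D.1. ∎

In the setting of Lee et al. (2016), this gives $M_n(I_\kappa)=O_P(1/n)$, and Theorem 2 shows that the order is exact.

On the whole line, the rate may now depend on the tails. We describe it through the largest decrease of the plug-in estimate,
$$
\omega_n=\max_s\ \sup_{t\le t'}\{\breve F_s(t)-\breve F_s(t')\}.
$$
Every vector of nondecreasing functions is at uniform distance at least $\omega_n/2$ from $\breve F$.

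**Theorem 4.** *Fix a law that satisfies Assumption 1 and Assumption 2($\kappa$) for every $\kappa\in(0,1/2)$, where $c_1$ may depend on $\kappa$. There is a constant $C$, depending on the law, such that with probability tending to one the untrimmed MBL estimate satisfies*
$$
\omega_n/2\le\sup_{t\in\mathbb R}|\hat F(t)-\breve F(t)|\le C\omega_n,\qquad \max_{i}|\hat\phi(t_i)-\breve\phi|\le C\omega_n .
$$
*Moreover, $\omega_n=o_P(n^{-1/2})$.*

*Proof.* This is proved in Section D.2. ∎

Thus $\sqrt n(\hat F-F)$ converges weakly in $\ell^\infty(\mathbb R)^4$ to the Gaussian limit of the plug-in process. A Kolmogorov–Smirnov confidence band for the plug-in estimate therefore keeps its asymptotic level when it is centered at the MBL estimate.

## 4 Extension to Hypothesis Testing

Consider the hypothesis $H_0:F_{c0}=F_{c1}$ of no distributional effect for compliers. The untrimmed binomial likelihood ratio statistic is
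$$
T_n=2\Big\{\min_{\theta_{c0}=\theta_{c1}}\sum_{i=1}^nR_i-\min\sum_{i=1}^nR_i\Big\},
$$
where both minima are subject to the constraints of Definition 1. Let $\bar F_z$ be the empirical distribution function of $Y$ given $Z=z$, and let $k(a,b)$ be the divergence between Bernoulli laws with means $a$ and $b$. The simple version of the test ignores $D$ and uses
$$
T_n^{simple}=2\sum_{i=1}^nS_i,\qquad S_i=\sum_zw_z\,k\big(\bar F_z(t_i),\bar H(t_i)\big).
$$
This is an integrated likelihood ratio statistic of the type studied by Einmahl and McKeague (2003). For a fixed instrument, Lee et al. (2016) relate the trimmed test to a trimmed Anderson–Darling statistic. Their critical values, however, come from the untrimmed Anderson–Darling law (Pettitt, 1976). The next result justifies these critical values for the test that uses all knots, and allows weak instruments.

**Theorem 5.** *Suppose Assumption 1 holds and Assumption 2($\kappa$) holds for every $\kappa\in(0,1/2)$, with constants independent of $n$. If $H_0$ holds and $\mu\to\infty$, then*
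$$
T_n=T_n^{simple}+o_P(1)\ \xrightarrow{d}\ \int_0^1\frac{\mathbb B(u)^2}{u(1-u)}\,du,
$$
*where $\mathbb B$ is a standard Brownian bridge.*

*Proof.* This is proved in Section E. ∎

## 5 Discussion

We have shown that the binomial likelihood needs no trimming, and that its maximizer stays as close to the plug-in estimate, up to constants, as monotonicity permits. The relevant measure of instrument strength is $n\phi_{co}^2$.

Several questions remain open. We have not identified the constants in Corollary 1, and our whole-line uniform bounds do not allow a weak instrument and arbitrary tails at the same time. As in Lee et al. (2016), the theory concerns global maximizers. It would be useful to know when their EM-type algorithm reaches one.

# Supplementary Material

## A Preliminaries

Write $\gamma=\phi_{co}$, $u_i=i/n$ and $t_0=-\infty$. Note that $\phi_s\ge c_0\gamma$ for all $s$. Define
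$$
X_s(i)=\breve\phi_s\breve F_s(t_i),\quad \hat X_s(i)=\breve\phi_s\hat F_s(t_i),\quad e(i)=\hat X(i)-X(i),\quad \hat R_i=R_i(\hat F(t_i),\hat\phi(t_i)).
$$
By (2), $X(i)$ is linear in $\bar p^-(t_i)$. Also, $X(0)=\hat X(0)=0$ and $X_s(n)=\breve\phi_s$.

### A.1 Two probability bounds

**Lemma 1.** *Let $R^{(k)}$ be the deviance of the true value $(F(Y_k),\phi)$ at the knot $Y_k$. Then $\mathbb E\exp(nR^{(k)}/18)\le4$. Consequently, $\mathbb P(\sum_{i\in I}\hat R_i>y)\le4e^{-y/18}$ for either knot set.*

*Proof.* Let $q$ and $\bar q$ be the true and empirical laws of $(Z,D,\mathbf 1\{Y\le t\})$ on eight cells, evaluated at $t=Y_k$. Let $\bar q^{(-k)}$ be the empirical law without observation $k$, and let $q_*$ be the true probability of the cell containing that observation. The chain rule and convexity of $K$ give
$$
nR^{(k)}\le nK(\bar q\|q)\le(n-1)K(\bar q^{(-k)}\|q)+\log(1/q_*).
$$
Given $(Z_k,D_k)=(z,d)$, the variable $q_*/\mathbb P(Z=z,D=d)$ is uniform. Hence $\mathbb Eq_*^{-1/2}=2\sum_{z,d}\mathbb P(Z=z,D=d)^{1/2}\le4$.

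Given $Y_k$, the first term on the right is a sum of eight variables $\zeta=N\log(N/\nu)-N+\nu$, where $N$ is binomial with mean $\nu$. Chernoff's bound gives $\mathbb P(\zeta>y)\le2e^{-y}$, so $\mathbb Ee^{\zeta/2}\le3$. Hölder's inequality with nine factors proves the first claim. The true parameter is feasible, so $\sum_i\hat R_i\le\sum_kR^{(k)}$. The second claim now follows from the inequalities of Jensen and Markov. ∎

Fix a small $\tau>0$. Let $\Omega$ be the event that each of the four sample frequencies of $(Z,D)$ is within $\tau\gamma$ of its mean, and that $\sum_{i\in I}\hat R_i\le\tau^2\mu$. By Hoeffding's inequality and Lemma 1,
$$
\mathbb P(\Omega^c)\le Ce^{-c\tau^2\mu}.\tag{6}
$$
On $\Omega$ we have $w_z\ge c_0/2$ and $\phi_s/2\le\breve\phi_s\le2\phi_s$.

Given the outcomes, the labels $(Z,D)$ at ranks $1,\dots,n$ are independent. The label at rank $k$ equals $(z,d)$ with probability $\pi_zp^-_{zd}(f(t_k),\phi)$, where $f=(f_s)$ and $p^-$ is the linear expression (1). Define $X^\circ$ like $X$, but with the denominators $nw_z$ in $\bar p$ replaced by $n\pi_z$. Then $nX^\circ(i)$ is conditionally a sum of $i$ independent steps bounded by $1/c_0$, and $X_s^\circ(i)$ has conditional mean
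$$
A_s(i)=\frac{\phi_s}{n}\sum_{k\le i}f_s(t_k).
$$
For $0\le j\le n$ and $\rho\ge1$, let $\mathcal G(j,\rho)$ be the event that, for all $0\le i\le n$,
$$
|X^\circ(i)-X^\circ(j)-A(i)+A(j)|\le\frac{\tau\gamma}{n}\,|i-j|^{1/4}\max(|i-j|,\rho)^{3/4}.\tag{7}
$$

**Lemma 2.** *If $\rho=x/\gamma^2$ with $x\ge1$, then $\mathbb P(\mathcal G(j,\rho)^c\mid Y_1,\dots,Y_n)\le C_\tau e^{-c\tau^2x}$. On $\Omega\cap\mathcal G(j,\rho)$, the bound (7) also holds for $X$, with $C\tau$ in place of $\tau$.*

*Proof.* Let $r=2^l\rho$ with $l\in\mathbb Z$. By the maximal form of Hoeffding's inequality, a violation of (7) with $r/2<|i-j|\le r$ has conditional probability at most
$$
C\exp\{-c\tau^2\gamma^2r^{-1/2}\max(r,\rho)^{3/2}\}\le C\exp(-c\tau^2x2^{|l|/2}).
$$
Summing over $l$ proves the first claim. For the second, note that on $\Omega$ the increments of $X$ and $X^\circ$ differ by at most $C\tau\gamma/n$ per step. ∎

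### A.2 Basic inequalities

Call a rank $i\ge1$ *regular* if $cu_i\le\breve F_s(t_i)\le\min(Cu_i,1-c)$ for all $s$.

**Lemma 3.** *For a parameter value $(\theta,\chi)$, put $\varepsilon_s=\breve\phi_s\theta_s-X_s(i)$. The following hold on $\Omega$.*

*(a) $|\varepsilon|^2+|\chi-\breve\phi|^2\le CR_i(\theta,\chi)$.*

*(b) If $i$ is regular and $R_i(\theta,\chi)/(\gamma^2u_i)$ is below a sufficiently small constant, then $|\varepsilon|^2\le Cu_iR_i(\theta,\chi)$.*

*(c) If $cu_i\le\theta_s\le1-c$ for all $s$, then $R_i(\theta,\breve\phi)\le C|\varepsilon|^2/u_i$.*

*Proof.* Write $R=R_i(\theta,\chi)$. Since $K$ dominates the squared Hellinger distance, every cell satisfies $|\sqrt p-\sqrt{\bar p}|\le C\sqrt R$. Therefore $|p-\bar p|\le C\sqrt R$, and also $|p-\bar p|\le C(\sqrt{\bar pR}+R)$. Part (a) follows from the first of these bounds, (2), and the identity
$$
\varepsilon_s=\{\chi_s\theta_s-X_s(i)\}-\theta_s(\chi_s-\breve\phi_s).
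$$

For (b), use $\bar p^-_{zd}(t_i)\le Cu_i$ and $\theta_s\le Cu_i+C|\varepsilon_s|/\gamma$ in this identity. This gives
$$
|\varepsilon_s|\le C(\sqrt{u_iR}+R)+C(u_i+|\varepsilon_s|/\gamma)\sqrt R.
$$
By hypothesis $C\sqrt R/\gamma\le1/2$ and $R\le u_i$, which proves (b).

For (c), every cell of $p(\theta,\breve\phi)$ is at least $cu_i$ and is within $2|\varepsilon|$ of the empirical cell. Now bound $K$ by the chi-squared divergence. ∎

## B Proof of Theorem 1

Lee et al. (2016) compare the maximizer with a single global monotone competitor. We make such comparisons on a shrinking sequence of windows, in the manner of the regularity theory for quasi-minima (Giaquinta and Giusti, 1984). The key point is that the deviance is quadratic in the error, whereas the cost of inserting a monotone competitor is cubic.

On $\Omega$, the value $\theta=(1,1,1,1)$, $\chi=\breve\phi$ is feasible at $t_n$ and has zero deviance. Hence $\hat R_n=0$, and Lemma 3(a) gives $\hat F_s(t_n)=1$ for all $s$. The problem is therefore symmetric under reversing the ranks and replacing $\theta$ by $1-\theta$. It suffices to study windows centered at $j\le n/2$.

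Let $1\le\rho\le n$. By Assumption 2(0), each step of $A_s$ lies between $c_1\phi_s/n$ and $\phi_s/(c_1n)$. On $\Omega\cap\mathcal G(0,\rho)$ we have $|X(i)-A(i)|\le C\tau\gamma u_i$ for $i\ge\rho$. For small $\tau$ and $\rho\le i\le5n/8$, it follows that
$$
c\phi_su_i\le X_s(i)\le C\phi_su_i,\qquad X_s(n)-X_s(i)\ge c\phi_s .
$$
So all these ranks are regular.

### B.1 Halving a window

We use two kinds of windows:

- An *edge window* has $j=0$, $\rho\le r\le5n/16$ and $v=r/n$.
- An *interior window* has $j\le n/2$, $\rho\le r\le j/8$ and $v=j/n$.

The radius $r$ need not be an integer. In both cases, put
$$
E_j(r)=\sum_{i\in I:\,|i-j|\le r}\hat R_i,\qquad B_j(r)=\frac{\gamma^2r^3}{n^2v}.
$$
Note that $B_0(r)=\gamma^2r^2/n$, and that $B_j(r/2)\ge B_j(r)/8$ in both cases.

**Lemma 4.** *There is a constant $\delta_0\in(0,1)$ with the following property. Let $\delta\le\delta_0$ and $\tau\le\delta^{3/2}$. On $\Omega\cap\mathcal G(0,\rho)\cap\mathcal G(j,\rho)$, the inequality*
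$$
E_j(2r)\le\delta^2B_j(r)\tag{8}
$$
*implies both $E_j(r)\le\delta^2B_j(r/2)$ and $\max_{|i-j|\le r}|\hat F(t_i)-\breve F(t_i)|\le Cr/n$.*

*Proof.* The constants below do not depend on $\delta$ or $\tau$. Put $h=\gamma r/n$. Then $h\le\gamma v$ and $B_j(r)=h^2r/v$.

*Step 1: choosing the end points.* The interval $(j+r,j+2r]$ contains at least $r/2$ ranks. By (8), one of them, say $b$, satisfies
$$\hat R_b\le2\delta^2h^2/v\le2\delta^2\gamma^2v.$$
This rank is regular and $u_b\asymp v$, so Lemma 3(b) gives $|e(b)|\le C\delta h$. For an interior window, choose $a\in[j-2r,j-r)$ in the same way. For an edge window, take $a=0$, so that $e(a)=0$.

Define $\tilde X(i)=X(j)+A(i)-A(j)$. By Lemma 2, $|\tilde X-X|\le C\tau h$ on $[a,b]$. Hence $|\hat X-\tilde X|\le C\delta h$ at both $a$ and $b$. Since $\hat X_s$ is monotone and $\tilde X_s$ increases by at most $C\phi_sr/n$ across $[a,b]$, we get $|e_s(i)|\le C\phi_sr/n$ on $[a,b]$. Dividing by $\breve\phi_s$ proves the second conclusion.

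*Step 2: the competitor.* For $a<i<b$, define
$$
X_s^*(i)=\operatorname{median}\{\hat X_s(a),\tilde X_s(i),\hat X_s(b)\},\qquad \theta^*_s(i)=X^*_s(i)/\breve\phi_s .
$$
Replace the MBL estimate at these ranks by $(\theta^*(i),\breve\phi)$, and leave it unchanged elsewhere. The result is feasible.

Each $\tilde X_s$ increases by at least $c\gamma/n$ per step. Therefore $|X^*-\tilde X|\le C\delta h$, and this difference is nonzero at no more than $C\delta r$ ranks. These ranks lie within $C\delta r$ of $b$ or, for an interior window, of $a$. In particular, $u_i\asymp v$ at all of them.

We check that Lemma 3(c) applies to $\theta^*(i)$. In an interior window every rank is regular and $|\theta^*(i)-\breve F(t_i)|\le C\delta v$. In an edge window, $\theta^*_s(i)=\min\{A_s(i)/\breve\phi_s,\hat F_s(t_b)\}$. The first entry is at least $cu_i$. The second lies in $[cv,1-c]$, because $b$ is regular and $|\hat F(t_b)-\breve F(t_b)|\le C\delta v$.

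*Step 3: the comparison.* Optimality of the MBL estimate and Lemma 3(c) give
$$
E_j(r)\le\sum_{a<i<b}R_i(\theta^*(i),\breve\phi)\le C\sum_{a<i<b}\frac{|X^*(i)-\tilde X(i)|^2}{u_i}+C\sum_{a<i<b}\frac{|\tilde X(i)-X(i)|^2}{u_i}.
$$
By Step 2, the first sum on the right is at most $C\delta^3h^2r/v$. For an interior window, the second is at most $C\tau^2h^2r/v$. For an edge window, Lemma 2 bounds it by
$$
\frac{C\tau^2\gamma^2r^{3/2}}{n}\sum_{1\le i\le2r}i^{-1/2}\le C\tau^2B_0(r).
$$
Thus $E_j(r)\le C\delta^3B_j(r)$. Choosing $\delta_0$ so that $C\delta_0\le1/8$ completes the proof. ∎

### B.2 Completing the proof

Fix $\delta_1=\delta_0/64$ and $\tau=\delta_1^{3/2}$. Let $1\le x\le\mu/30$ and $\rho=x/\gamma^2$. Work on $\Omega\cap\mathcal G(0,\rho)\cap\mathcal G(j,\rho)$. By (6) and Lemma 2, this event fails with probability at most $Ce^{-cx}$.

For $5n/32<r\le5n/16$, the definition of $\Omega$ gives $E_0(2r)\le\delta_1^3\mu\le\delta_1^2B_0(r)$. Repeated use of Lemma 4 then yields
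$$
E_0(2r)\le\delta_1^2B_0(r)\qquad\text{for all }\rho\le r\le5n/16.\tag{9}
$$

Suppose first that $8\rho\le j\le n/2$. For $j/16<r\le j/8$, (9) gives
$$
E_j(2r)\le E_0(5j/4)\le\delta_1^2\gamma^2j^2/n\le\delta_0^2B_j(r).
$$
Repeated use of Lemma 4 for interior windows shows that (8) holds with $\delta=\delta_0$ and $r=\rho$. If instead $j<8\rho$, we use (9) with $r=9\rho$.

Put $v_j=\max\{\min(j,n-j)/n,1/\mu\}$. In both cases, and by symmetry for every $0\le j\le n$, we conclude that with probability at least $1-Ce^{-cx}$,
$$
\max_{|i-j|\le\gamma^{-2}}|\hat F(t_i)-\breve F(t_i)|\le\frac{Cx}{\mu},\qquad E_j(\gamma^{-2})\le\frac{Cx^3}{\mu^2v_j}.\tag{10}
$$
For the second bound when $j<8\rho$, we used $B_0(9\rho)=81x^2/\mu$ and $v_j\le8x/\mu$.

Lemma 2 is conditional on the outcomes, so $j$ may depend on them. Taking $j=n\bar H(t)$ proves (3).

Next, cover the ranks by windows of radius $\gamma^{-2}$ centered at the multiples of $\lfloor\gamma^{-2}\rfloor$. There are at most $C\mu$ centers. A union bound, with $x+C\log\mu$ in place of $x$, proves (4).

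By (3), the variables $\mu|\hat F(t)-\breve F(t)|$, truncated at $c\mu$, have moments of all orders bounded uniformly in $t$. By (10), the same is true at each $t_i$. By (4), the truncation is inactive with probability tending to one. Fubini's theorem and Markov's inequality give the $L_p$ bounds in (5).

In the same way, the variables $\mu^2v_jE_j(\gamma^{-2})$, truncated at $c\mu^3$, have bounded means. The truncation is inactive at all centers with probability at least $1-C\mu e^{-c\mu}$. The sum of $1/v_j$ over the centers is at most $C\mu\log\mu$, so $\sum_i\hat R_i=O_P((\log\mu)/\mu)$. Finally, Lemma 3(a) gives $M_n(I_0)\le C\sum_i\hat R_i$ on $\Omega$. ∎

## C Proof of Theorem 2

We use a block argument of Erdős–Rényi (1970) type, together with a change of measure. By symmetry take $s=c0$, and drop this subscript from $X$ and $X^\circ$. Put $\psi=\sqrt{m/n}\in[\gamma,1]$ and $\alpha=c_0c_1$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the density bounds hold at every knot in $I_\kappa$ except with probability $Ce^{-cn}$. Condition on outcomes for which they hold.

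For $L\ge1$, let $\ell=\lceil L/\psi^2\rceil$, and cut $I_\kappa$ into disjoint blocks of $2\ell$ consecutive ranks, discarding any remainder. For $\sigma\in\{-1,1\}$, call a block *$\sigma$-reversed* if each of its first $\ell$ ranks $i$ satisfies
$$
\sigma n\{X^\circ(i+\ell)-X^\circ(i)\}\le-\alpha\psi\ell/2 .
$$
These events are independent across blocks.

Define a new law $\mathbb Q$ for the labels in one block. At rank $k$, move the signed mass $\pi_0\pi_1\{\gamma f_{c0}(t_k)+\sigma\alpha\psi\}$ from label $(0,0)$ to label $(1,0)$. All probabilities remain nonnegative, because $\phi_{nt}f_{nt}\ge\alpha$. The two original probabilities are at least $c$, so the chi-squared bound gives $K(\mathbb Q\|\mathbb P)\le C\ell\psi^2\le CL$.

Under $\mathbb Q$, each step of $nX^\circ$ has mean $-\sigma\alpha\psi$. By Kolmogorov's inequality, the centered partial sums in the block stay within $\alpha\psi\ell/4$ of zero with probability at least $1-C/L$. Hence there is a constant $L_0$ such that, for $L\ge L_0$, the block is $\sigma$-reversed with $\mathbb Q$-probability at least $1/2$. Every event $\mathcal E$ satisfies
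$$K(\mathbb Q\|\mathbb P)\ge\mathbb Q(\mathcal E)\log\{1/\mathbb P(\mathcal E)\}-\log2.$$
So the block is $\sigma$-reversed with $\mathbb P$-probability at least $e^{-CL}$.

We make two choices of $L$. With $L=L_0$ there are at least $cm$ blocks. By Chebyshev's inequality, a fixed positive fraction of them are $\sigma$-reversed, except with probability $C/m$. With $L=c'\log m$ and $c'$ small, there are at least $cm/\log m$ blocks, and each is $\sigma$-reversed with probability at least $m^{-1/2}$. So at least one is, except with probability $C/m$. By a union bound, these statements hold for both signs together.

Except with probability $Ce^{-cm}$, the sample frequencies of $(Z,D)$ are within a small constant multiple of $\psi$ of their means. Then $|\breve\phi_{co}|\le2\psi$, and the increments of $nX$ and $nX^\circ$ differ by at most $\alpha\psi/4$ per step. Take $\sigma$ to be the sign of $\breve\phi_{co}$. For each of the first $\ell$ ranks $i$ of a $\sigma$-reversed block,
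$$
\breve F_{c0}(t_i)-\breve F_{c0}(t_{i+\ell})\ge\frac{\alpha\psi\ell}{4n|\breve\phi_{co}|}\ge\frac{\alpha L}{8m}.
$$
A nondecreasing $G$ must therefore differ from $\breve F_{c0}$ by at least $\alpha L/(16m)$ at $t_i$ or at $t_{i+\ell}$. The first choice of $L$ provides at least $cm\ell\ge cn$ disjoint pairs of this kind. The second choice gives the bound on the maximum. ∎

## D Proofs of Theorems 3 and 4

### D.1 Proof of Theorem 3

Add to $\Omega$ the requirement $\max_i|H(t_i)-u_i|\le\kappa/10$, which fails with probability at most $Ce^{-cn}$. The density bounds then hold at all ranks in $[0.6\kappa n,(1-0.6\kappa)n]$. Each $A_s$ is nondecreasing everywhere. On $\Omega\cap\mathcal G(0,\rho)$, it follows that $X_s(i)\ge c\phi_s$ and $X_s(n)-X_s(i)\ge c\phi_s$ for $0.7\kappa n\le i\le5n/8$. These ranks are therefore regular. They cover every interior window centered at a rank $j\in I_\kappa$ with $j\le n/2$. Lemma 4 uses only regularity and the density bounds inside such a window, so it applies to the untrimmed estimate.

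For the trimmed estimate, the range from which $a$ or $b$ is chosen may extend beyond $I_\kappa$. On such a side, let the competitor run to the end of $I_\kappa$, and replace the corresponding entry of the median by $-\infty$ or $+\infty$. We still have $|\theta^*(i)-\breve F(t_i)|\le C\delta v$, so the competitor lies in $[0,1]^4$ and is feasible. Steps 2 and 3 are otherwise unchanged. Thus the first conclusion of Lemma 4 holds for all these windows, and the second holds whenever the window lies in $I_\kappa$.

Edge windows are not needed. Since $j\ge cn$, a sufficiently small $\tau$ gives $E_j(2r)\le\tau^2\mu\le\delta_0^2B_j(r)$ for $j/16<r\le j/8$. Halving down to $\rho=x/\gamma^2$ shows that
$$\mathbb P\{E_j(\gamma^{-2})>Cx^3/\mu^2\}\le Ce^{-cx},\qquad 1\le x\le c\mu.$$
Centers $j>n/2$ are handled by symmetry. Summing over $O(\mu)$ centers as in Section B.2 gives $\sum_{i\in I_\kappa}\hat R_i=O_P(1/\mu)$. Lemma 3(a) then bounds $M_n(I_\kappa)$.

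For $j\in I_{\kappa'}$ and $x=C\log\mu$ we have $\rho=o(n)$, so the final window lies in $I_\kappa$. The second conclusion of Lemma 4 and a union bound finish the proof. ∎

### D.2 Proof of Theorem 4

Work on the event that all $w_z$ and $\breve\phi_s$ are at least half of their limits. In the next two lemmas, the constants depend only on $\pi$ and $\phi$.

**Lemma 5.** *At every knot, $|\hat\phi(t_i)-\breve\phi|\le C|e(i)|$.*

*Proof.* Put $\theta=\hat F(t_i)$, $p=p(\theta,\hat\phi(t_i))$, $p'=p(\theta,\breve\phi)$ and $\Delta=|\hat\phi(t_i)-\breve\phi|$. A cell with $p'=0$ has model probability zero for every $\chi$. It also has $\bar p=0$, since $\hat R_i<\infty$. Discard such cells.

The map $\chi\mapsto R_i(\theta,\chi)$ is a sum of convex terms, including $-w_1\breve\phi_{nt}\log\chi_{nt}-w_0\breve\phi_{at}\log\chi_{at}$. It is therefore strongly convex on the simplex, and $\hat\phi(t_i)$ minimizes it. Expand it at $\breve\phi$, and use that $p-p'$ sums to zero for each $z$. This gives
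$$
c\Delta^2\le\sum_{z,d,\pm}w_z\,\bar p\,\frac{p-p'}{p'}=\sum_{z,d,\pm}w_z(\bar p-p')\frac{p-p'}{p'}\le C|e(i)|\,\Delta,
$$
because $|\bar p-p'|\le2|e(i)|$ and $|p-p'|\le C\Delta p'$ in every cell. ∎

The next lemma extends the familiar uniform contraction property of isotonic regression (Robertson et al., 1988) to the coupled problem in a tail.

**Lemma 6.** *There is $\eta>0$ with the following property. If $|\hat F(t_b)|\le\eta$ and $|\breve F(t_i)|\le\eta$ for all $i\le b$, then $\max_{i\le b}|e(i)|\le C\{\omega_n+|e(b)|\}$.*

*Proof.* Put $\omega=\omega_n+|e(b)|$. Let $N_1$ and $N_2$ be the maxima of $|e_s(i)|$ over $i\le b$, for $s\in\{c0,c1\}$ and $s\in\{nt,at\}$ respectively. Let $N=\max(N_1,N_2)$, so that $N\le2\eta$. We treat the pair $(c0,nt)$; the pair $(c1,at)$ is symmetric.

At a rank $1\le a\le b$, write $(\theta,\chi)$ for the MBL estimate, and put
$$
\lambda=\frac{\chi_{co}}{\chi_{co}+\chi_{nt}},\qquad\theta_{00}=\lambda\theta_{c0}+(1-\lambda)\theta_{nt},\qquad g=(\breve\phi_{co}+\breve\phi_{nt})\theta_{00}-\bar p^-_{00}(t_a).
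$$
By Lemma 5, $\lambda$ is within $CN$ of its plug-in value, so $0<\lambda<1$ for small $\eta$. Since $|\theta_{c0}-\theta_{nt}|\le\eta$,
$$
|g-e_{c0}(a)-e_{nt}(a)|\le C\eta N.\tag{11}
$$
With $V(y)=y(1-y)$, differentiation gives
$$
\frac{\partial R_a}{\partial\theta_{c0}}=\frac{w_0\lambda g}{V(\theta_{00})},\qquad\frac{\partial R_a}{\partial\theta_{nt}}=\frac{w_1\{e_{nt}(a)+\beta g\}}{V(\theta_{nt})},\qquad\beta=\frac{w_0(1-\lambda)V(\theta_{nt})}{w_1V(\theta_{00})}.
$$
Concavity of $V$ gives $V(\theta_{00})\ge(1-\lambda)V(\theta_{nt})$. Hence $0\le\beta/(1+\beta)\le w_0$.

Fix $s\in\{c0,nt\}$ and $i\le b$ with $e_s(i)\ne0$, and let $\sigma$ be the sign of $e_s(i)$. Consider the maximal run in $\{0,\dots,b\}$ that contains $i$ and on which $\hat X_s$ is constant. Let $a$ be its left end if $\sigma=1$, and its right end if $\sigma=-1$. Then
$$|e_s(i)|\le\sigma e_s(a)+\omega_n.$$
If $a\in\{0,b\}$, the right side is at most $\omega$.

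Otherwise, the value $\theta_s$ at rank $a$ can be moved slightly in the direction $-\sigma$ without violating any constraint. Therefore $\sigma\,\partial R_a/\partial\theta_s\le0$. This means $\sigma g\le0$ if $s=c0$, and $\sigma\{e_{nt}(a)+\beta g\}\le0$ if $s=nt$. By (11), we obtain, respectively,
$$
\sigma e_{c0}(a)\le N_2+C\eta N,\qquad\sigma e_{nt}(a)\le w_0N_1+C\eta N.
$$
These bounds also hold when the relevant denominator vanishes. Indeed, finiteness of the deviance forces $g=0$ if $\theta_{00}=0$, and forces $e_{nt}(a)=0$ if $\theta_{nt}=0$.

Combining the two pairs, we have
$$
N_1\le N_2+C\eta N+\omega,\qquad N_2\le\max(w_0,w_1)N_1+C\eta N+\omega.
$$
Since $\max(w_0,w_1)\le1-c$, these inequalities give $N\le C\eta N+C\omega$. Taking $\eta$ small proves the lemma. ∎

We now prove the theorem. Choose $\kappa>0$ so small that, for all $s$, both $F_s(H^{-1}(\kappa))$ and $1-F_s(H^{-1}(1-\kappa))$ are below $\eta/2$. The statements in the next paragraph hold with probability tending to one.

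Theorem 3, applied with $\kappa/2$, gives $\max_{i\in I_\kappa}|e(i)|\le C(\log n)/n$. The running maximum of $\breve F_{c0}$ is nondecreasing and lies within $\omega_n$ of $\breve F_{c0}$. So Theorem 2 gives $\omega_n\ge c(\log n)/n$, and hence $\max_{i\in I_\kappa}|e(i)|\le C\omega_n$. Since $\breve F$ is uniformly consistent, Lemma 6 applies with $b=\lceil n\kappa\rceil$, and its mirror image applies in the upper tail. Thus $\max_i|e(i)|\le C\omega_n$. Together with Lemma 5, this proves both upper bounds. The lower bound $\omega_n/2$ follows from monotonicity.

It remains to bound $\omega_n$. Fix $h>0$. Each $F_s$ is a continuous, strictly increasing function of $H$. So pairs with $H(t')-H(t)>h$ have $F_s(t')-F_s(t)$ bounded away from zero. With probability tending to one, such pairs do not contribute to $\omega_n$. On that event, $\sqrt n\,\omega_n$ is at most the oscillation of $\sqrt n(\breve F-F)$ over pairs with $|H(t')-H(t)|\le h$. By (2) and Donsker's theorem, this oscillation tends to zero in probability as $n\to\infty$ and then $h\to0$. ∎

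## E Proof of Theorem 5

*The null model at one knot.* If $\theta_{c0}=\theta_{c1}$, then $P=p^-_{z0}+p^-_{z1}$ does not depend on $z$. Let $K_z^\pm$ be the divergence between the empirical and model laws of $D$, given $Z=z$ and the side of the knot on which $Y$ falls. The chain rule gives
$$
R_i(\theta,\chi)-S_i=k(\bar H,P)+\sum_zw_z\{\bar F_zK^-_z+(1-\bar F_z)K_z^+\}\ge0.\tag{12}
$$
Where $0<\bar F_z<1$ for both $z$, define
$$
p^{*-}_{zd}=\bar p^-_{zd}\,\frac{\bar H}{\bar F_z},\qquad p^{*+}_{zd}=\bar p^+_{zd}\,\frac{1-\bar H}{1-\bar F_z}.
$$
We have $w_z\bar F_z\le\bar H$ and $w_z(1-\bar F_z)\le1-\bar H$. A second use of the chain rule therefore gives
$$
R_i(\theta,\chi)-S_i\le\sum_zK\big(p^*_z\,\|\,p_z(\theta,\chi)\big).\tag{13}
$$

*The tails.* Fix $\kappa\in(0,1/2)$, and call a knot *central* if $\kappa\le H(t_i)\le1-\kappa$. Lemma 1 and the Cauchy–Schwarz inequality give, with an absolute constant $C$,
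$$
\mathbb E\sum_{i\text{ not central}}R_i(F(t_i),\phi)\le C\sqrt\kappa.\tag{14}
$$

*A feasible competitor.* Let $p^\dagger$ be either $\bar p$ or $p^*$, and obtain $(\theta^\dagger,\chi^\dagger)$ from it by (2). In the second case, $\theta^\dagger_{c0}=\theta^\dagger_{c1}$. Regard all quantities as functions of $u=H(t)\in[\kappa,1-\kappa]$. On this range the $F_s$ are Lipschitz, and all true cell probabilities are at least $c$.

By the uniform Donsker property of intervals, the process $\sqrt n\{\bar p-p(F,\phi)\}$ is bounded in probability and asymptotically equicontinuous. The same is true with $p^*$ in place of $\bar p$. Indeed, $p^*-\bar p$ equals $\bar F_1-\bar F_0$ times a smooth function of $(\bar p,w)$, and $\bar F_1-\bar F_0$ estimates zero under $H_0$. By (2) and the identity
$$
\chi^\dagger_s(\theta^\dagger_s-F_s)=(\chi^\dagger_s\theta^\dagger_s-\phi_sF_s)-F_s(\chi^\dagger_s-\phi_s),
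$$
the process
$$
W=\sqrt n\,\big((\phi_s(\theta^\dagger_s-F_s))_s,\ \chi^\dagger-\phi\big)
$$
has the same two properties. Here we use that $\chi^\dagger_s/\phi_s\to1$ uniformly in probability, which holds because $\mu\to\infty$.

Take an equally spaced grid of mesh $h$ on $[\kappa,1-\kappa]$. Let $\tilde W$ be the piecewise linear function that equals $W$ at the interior grid points and vanishes outside $(\kappa,1-\kappa)$. Define $(\tilde\theta,\tilde\chi)$ from $\tilde W$ by inverting the last display.

For fixed $h$, the function $\tilde\theta_s-F_s$ has Lipschitz constant $O_P(\mu^{-1/2})$ and vanishes outside $(\kappa,1-\kappa)$. On that interval $F_s$ has slope at least $c_1$. Also, $\tilde\chi$ sums to one and $|\tilde\chi-\phi|=o_P(\gamma)$. Hence $(\tilde\theta,\tilde\chi)$ is feasible with probability tending to one. It satisfies the null constraint when $p^\dagger=p^*$.

At central knots, $|p(\tilde\theta,\tilde\chi)-p^\dagger|\le C|W-\tilde W|/\sqrt n$ with probability tending to one. The chi-squared bound then gives
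$$
\sum_{i\text{ central}}\sum_zK\big(p^\dagger_z\,\|\,p_z(\tilde\theta,\tilde\chi)\big)\le\frac Cn\sum_{i\text{ central}}|W(H(t_i))-\tilde W(H(t_i))|^2.
$$
The right side tends to zero in probability as $n\to\infty$ and then $h\to0$. To see this, use equicontinuity of $W$ on the interior grid cells and boundedness of $W$ on the two end cells.

At the remaining knots the competitor equals the true parameter, so (14) applies. Now let $\kappa\to0$. The choice $p^\dagger=\bar p$ gives $\sum_i\hat R_i=o_P(1)$. The choice $p^\dagger=p^*$, together with (12) and (13), shows that the null minimum equals $\sum_iS_i+o_P(1)$. Hence $T_n=T_n^{simple}+o_P(1)$.

*The limit law.* Under $H_0$, the outcome $Y$ is independent of $Z$. Taylor expansion and Donsker's theorem give
$$
2\sum_{i\text{ central}}S_i=nw_0w_1\int_{\{\kappa\le H\le1-\kappa\}}\frac{(\bar F_0-\bar F_1)^2}{\bar H(1-\bar H)}\,d\bar H+o_P(1)\ \xrightarrow{d}\ \int_\kappa^{1-\kappa}\frac{\mathbb B(u)^2}{u(1-u)}\,du.
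$$
By (12), $0\le S_i\le R_i(F(t_i),\phi)$, so (14) controls the remaining terms. The omitted part of the limiting integral has mean $2\kappa$. Letting $\kappa\to0$ completes the proof. ∎
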